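# Optimal Markov Couplings of Random Walks Are Hard to Compute and to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks can be compared by coupling their random walks at least expected cost. The NetOTC procedure optimizes over transition couplings, in part because no efficient method is known for the larger family of all stationary Markov couplings. We show that none exists unless P = NP. Under the zero-one cost on vertex attributes, deciding whether some Markov coupling has cost zero is complete for the existential theory of the reals, already for weighted undirected networks. The same question is decidable in polynomial time both for transition couplings and for unrestricted stationary couplings. For weighted directed networks and any fixed $k$ and $\varepsilon>0$, it is NP-hard to tell whether some first order Markov coupling has cost $0$ or every Markov coupling of order $k$ has cost at least $1-\varepsilon$. With binary attributes the gap is $0$ versus $1/2-\varepsilon$, which matches the independent coupling. For directed networks with general costs, exact optimization is NP-hard over every family of stationary couplings that contains the Markov ones.

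**Keywords:** graph comparison, Markov coupling, optimal transport, existential theory of the reals, inapproximability

## 1 Introduction

A weighted network determines a stationary random walk. A coupling of two such walks gives a soft alignment of the underlying networks, and its expected cost measures how much they differ. Since the walks are Markov chains, one would like the coupling to be a Markov chain too. It is then itself a random walk, on the product of the two vertex sets.

Yi, O'Connor, McGoff and Nobel (2021) consider this family of couplings and set it aside. They note that no fast method is available for optimizing over it, and that its optimal cost can violate the triangle inequality. Their NetOTC procedure uses the smaller family of transition couplings. This leaves open whether the restriction is necessary, or whether a better algorithm could find, or at least approximate, the best Markov coupling. The problem goes back to Ellis (1976, 1978), who solved it for chains with two states.

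In this paper we determine its complexity. Suppose that vertices carry attributes and that a coupling pays one whenever the attributes differ. Deciding whether a Markov coupling of cost zero exists is then equivalent, under polynomial-time reductions, to deciding whether a system of polynomial equations has a real solution. This holds for weighted undirected networks, and allowing couplings of higher order does not help.

For weighted directed networks, no nontrivial approximation is possible unless P = NP: it is NP-hard to distinguish optimal cost $0$ from optimal cost at least $1-\varepsilon$. The same construction shows that the triangle inequality can fail by almost the largest possible amount. For undirected networks we obtain a small constant gap. That result extends to the setting of Ellis, with first order couplings, a common vertex set and the cost $\mathbb I(u\ne v)$. Finally, for directed networks with general costs, enlarging the family of couplings cannot restore tractability.

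Most of the proofs rest on one observation. Suppose that two walks visit the same sequence of landmarks but pass through different vertices in between. Each network then decomposes the landmark-to-landmark flow into matrices of rank one, and a Markov coupling of cost zero is a common refinement of the two decompositions. We show that such refinements can express both Boolean choices and real arithmetic.

### 1.1 Outline of the Paper

Section 2 reviews earlier work, and Section 3 defines the families of couplings. The results are stated in Section 4 and illustrated in Section 5. Section 6 records their limitations. All proofs are in Section 7.

## 2 Related Work

**Markov couplings.** Ellis (1976, 1978, 1980) computed the optimal Markov coupling cost for two-state chains, showed that it is not a metric, and studied when it equals Ornstein's $\bar d$-distance. Crane, Holroyd and Russell (2026) construct Markov couplings with equal images for chains whose common image is itself Markov. They also give an example in which no Markov coupling has equal images. We know of no earlier hardness result for either the existence problem or the optimization problem.

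**Transition couplings.** O'Connor, McGoff and Nobel (2022) compute optimal transition couplings by policy iteration. Linear programs for closely related distances appear in Chen, van Breugel and Worrell (2012) and Calo et al. (2024), and for reversible couplings in Hoàng et al. (2025).

**Related hardness results.** Breitung, Gervens and Pörzgen (2026) study the hardness of Gromov–Wasserstein distances, which have a nonlinear objective and a convex feasible set. Here the objective is linear and the difficulty lies in the feasible set. Kiefer and Tang (2020) and Fatmi et al. (2026) prove $\exists\mathbb R$-completeness for problems in which transition probabilities must be chosen to make two labelled processes equal in law. In our instances with attributes, both processes are fixed and are already equal in law.

Our refinement problem is a relative of nonnegative matrix factorization, which is NP-hard (Vavasis, 2009) and $\exists\mathbb R$-complete (Shitov, 2016). The view of rank-one factors as points under convexity constraints comes from that literature. Our membership proof uses the invariant subspace criterion for a function of a Markov chain to be Markov (Gurvits and Ledoux, 2005).

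## 3 Markov Couplings of Random Walks on Networks

### 3.1 Random Walks and Couplings

Networks are finite and strongly connected, and may have loops. Edge weights and costs are rational numbers written in binary. The random walk has kernel $P(u'\mid u)=w(u,u')/d(u)$, where $d(u)=\sum_{u'}w(u,u')$. We take it to be stationary and indexed by $\mathbb Z$.

Let $G_1$ and $G_2$ have vertex sets $U$ and $V$ and kernels $P$ and $Q$. A *joining* is a stationary process $Z_t=(X_t,Y_t)$ whose coordinates are the two random walks. It is a *Markov coupling of order $k$* if $(Z_t)_{t\le0}$ and $(Z_t)_{t>k}$ are conditionally independent given $Z_1,\dots,Z_k$. A *transition coupling* is a Markov coupling of order one whose step from each $(u,v)$ couples $P(\cdot\mid u)$ and $Q(\cdot\mid v)$.

For $c:U\times V\to\mathbb Q_+$, the cost of a joining is $\mathbb E\,c(X_0,Y_0)$. Write $\mathcal S$, $m_k$ and $\rho$ for its minimum over joinings, Markov couplings of order $k$ and transition couplings. Each family is weakly compact, so the minima are attained, and

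$$\mathcal S\le\dots\le m_2\le m_1\le\rho .$$

When each vertex $u$ has an attribute $a(u)$, the *attribute cost* is $c(u,v)=\mathbb I(a(u)\ne a(v))$. Unless stated otherwise, the number of attributes may grow with the networks.

### 3.2 Computational Background

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP.

The NetOTC cost $\rho$ is computable in polynomial time, since the transition coupling conditions are linear in the law of $(Z_0,Z_1)$. Under the attribute cost, $\mathcal S=0$ exactly when the two attribute processes have the same law. This is also decidable in polynomial time (Tzeng, 1992).

## 4 Theoretical Properties of Optimal Markov Couplings

### 4.1 Exact Computation

**Theorem 1.** *Fix $k\ge1$. Given two networks, a cost and a rational $\theta$, deciding whether $m_k\le\theta$ is $\exists\mathbb R$-complete. It remains so for $\theta=0$ and undirected networks under the attribute cost. The hard instances satisfy $\mathcal S=0$, and in each of them either $m_1=0$ or $m_j>0$ for every $j$.*

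Optimal transition couplings can always be chosen with rational probabilities. Optimal Markov couplings may require any algebraic number.

**Corollary 2.** *For every real algebraic number $\alpha$ there are undirected networks with $m_1=0$ under the attribute cost and with the following property. For every Markov coupling of cost zero, of any order, $\alpha$ lies in the field generated by its finite-dimensional probabilities.*

### 4.2 Approximation

**Theorem 3.** *Fix $k\ge1$ and $0<\varepsilon<1/2$, and use the attribute cost. Among pairs of networks with $\mathcal S=0$, it is NP-hard to distinguish $m_1=0$ from*

1. *$m_k\ge1-\varepsilon$, for directed networks;*
2. *$m_k\ge1/2-\varepsilon$, for directed networks with binary attributes;*
3. *$m_k\ge\delta$, for undirected networks, where $\delta>0$ is an absolute constant independent of $k$.*

The first two gaps are optimal. The cost never exceeds $1$. If the attributes are binary and $\mathcal S=0$, the independent coupling has cost $2p(1-p)\le1/2$, where $p$ is the common frequency of one attribute.

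**Corollary 4.** *For all $k$ and $\varepsilon>0$ there are directed networks $G_1,G_2,G_3$ such that, under the attribute cost,*

$$m_1(G_1,G_3)=m_1(G_3,G_2)=0\qquad\text{and}\qquad m_k(G_1,G_2)\ge1-\varepsilon .$$

### 4.3 Undirected Networks with a Common Vertex Set

When $U=V$ and $c(u,v)=\mathbb I(u\ne v)$, the cost $\mathcal S$ is the $\bar d$-distance. The question studied by Ellis is whether $m_1=\mathcal S$. It is hard even when $\mathcal S$ is known.

**Theorem 5.** *For undirected networks on a common vertex set with $c(u,v)=\mathbb I(u\ne v)$, deciding whether $m_1\le1/3$ is $\exists\mathbb R$-complete. For an absolute constant $\delta>0$, it is NP-hard to distinguish $m_1=1/3$ from $m_1\ge1/3+\delta$. All the hard instances have $\mathcal S=1/3$.*

### 4.4 Larger Families of Couplings

One might try to match the best Markov coupling by searching a larger family, such as couplings with hidden states. For general costs this also fails.

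**Theorem 6.** *For directed networks and costs with values in $\{0,1\}$, it is NP-hard to distinguish $m_1=0$ from $\mathcal S>0$.*

Hence, unless P = NP, no quantity lying between $\mathcal S$ and $m_1$ on all such instances can be computed, or approximated within any multiplicative factor, in polynomial time.

### 4.5 Block Systems and Refinements

Write $\|A\|$ for the sum of the absolute values of the entries of $A$.

**Definition 7.** Let $\Lambda$ be a finite set of *landmarks*. A *block* is a nonnegative symmetric rational matrix of rank one on $\Lambda\times\Lambda$. A *block system* consists of two finite families of blocks, $(A_x)_{x\in\mathcal X}$ and $(B_y)_{y\in\mathcal Y}$, with the same sum $D$. Put $W=\|D\|$.

A *rank-one family* is a family $(M_{xy})$ of nonnegative real matrices of rank at most one, not necessarily symmetric. Its *defect* is

$$\Delta=\sum_x\Big\|A_x-\sum_yM_{xy}\Big\|+\sum_y\Big\|B_y-\sum_xM_{xy}\Big\| .$$

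A *refinement* is a rank-one family of defect zero.

A block system defines two undirected bipartite networks. The network $G_1$ has vertex set $\Lambda\cup\mathcal X$ and weights $w(\ell,x)=\sum_{\ell'}A_x(\ell,\ell')$. The network $G_2$ is defined in the same way from $(B_y)$. We consider only systems for which both are connected. Each landmark has the same weighted degree in the two networks, the total degree is $2W$, and

$$A_x(\ell,\ell')=w(\ell,x)\,w(\ell',x)/d(x).\tag{1}$$

Give each landmark its own attribute, and give all block vertices one further attribute. For rational $0<\gamma\le1$, obtain $G_i^\gamma$ by adding a loop of weight $(1/\gamma-1)d(v)$ at every vertex $v$. Its walk moves with probability $\gamma$ at each step.

**Proposition 8.** *Under the attribute cost, the pair $G_1^\gamma,G_2^\gamma$ has $\mathcal S=0$. If the block system has a refinement, then $m_1=0$. Conversely, if $\gamma<1$ and $m_k=0$ for some $k$, then the system has a refinement.*

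## 5 Example

Let $\Lambda=\{1,2\}$ and consider the block system

$$\begin{pmatrix}2&2\\2&2\end{pmatrix}+\begin{pmatrix}0&0\\0&2\end{pmatrix}=\begin{pmatrix}1&2\\2&4\end{pmatrix}+\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Both networks are weighted paths on four vertices. In a refinement, the piece shared by the two leading blocks would have both off-diagonal entries equal to $2$. Its diagonal entries would be at most $1$ and $2$, so its determinant would be negative. There is therefore no refinement. By Proposition 8, the walks on $G_1^{1/2}$ and $G_2^{1/2}$ can be coupled so that their attributes always agree, but not by a Markov coupling of any order.

## 6 Conclusion

Under the attribute cost, the tests $\rho=0$ and $\mathcal S=0$ are easy, while the intermediate test $m_1=0$ is $\exists\mathbb R$-complete. For directed networks, even a crude estimate of $m_1$ is NP-hard to obtain. Unless P = NP, an efficient procedure that optimizes over Markov couplings must therefore restrict the family, as NetOTC does.

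The hard networks are weighted and have unbounded degrees, and those in Theorem 3(1), Theorem 3(2), Theorem 5 and Theorem 6 are periodic. We have not determined the optimal gap for undirected networks. Theorem 6 uses a cost that is not a metric, and it gives no constant additive gap.

## 7 Proofs

We use two published hardness results.

- **Real equations** (Abrahamsen, Adamaszek and Miltzow, 2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.
- **Set splitting** (Guruswami, 2004). There is $\kappa>0$ for which it is NP-hard to distinguish 3-uniform hypergraphs that have a 2-colouring with no monochromatic edge from those in which every 2-colouring leaves at least a fraction $\kappa$ of the edges monochromatic.

We also use the following fact. Conditioning a joining on a shift-invariant event of positive probability gives a joining. Indeed, each conditional marginal is invariant and absolutely continuous with respect to an ergodic law, so it equals that law.

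### 7.1 Results for Block Systems

*Proof of Proposition 8.* Let $(M_{xy})$ be nonnegative matrices, of any rank, with $\sum_yM_{xy}=A_x$ and $\sum_xM_{xy}=B_y$. One choice is $A_xB_y/D$, taken entrywise with $0/0=0$.

Start both walks at one landmark. From $(\ell,\ell)$, draw $(x,y,\ell')$ with probability $M_{xy}(\ell,\ell')/d(\ell)$, and step to $(x,y)$ and then to $(\ell',\ell')$. Summing over $y$ or over $x$ and using (1) shows that the coordinates are the walks on $G_1$ and $G_2$. Advance this process at independent Bernoulli$(\gamma)$ times, and take the Cesàro limit of its time shifts. The result is a joining of cost zero. If every $M_{xy}$ has rank at most one, the law of $\ell'$ given $(\ell,x,y)$ does not depend on $\ell$, so the joining is Markov of order one.

Conversely, let $Z$ be a Markov coupling of order $k$ and cost zero. Put

$$M_{xy}(\ell,\ell')=\frac{2W}{\gamma^2(1-\gamma)^{k-1}}\;\mathbb P\big(Z_0=(\ell,\ell),\ Z_1=\dots=Z_k=(x,y),\ Z_{k+1}=(\ell',\ell')\big).\tag{2}$$

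By conditional independence, $M_{xy}$ has rank at most one. Suppose that $X$ follows the path $\ell,x,\dots,x,\ell'$. The walk $Y$ has the same attributes, and distinct block vertices are not adjacent, so $Y$ follows $\ell,y,\dots,y,\ell'$ for some $y$. By (1), the path of $X$ has probability $\gamma^2(1-\gamma)^{k-1}A_x(\ell,\ell')/2W$. Hence $\sum_yM_{xy}=A_x$, and likewise $\sum_xM_{xy}=B_y$. ∎

Blocks are symmetric, but the constraints we wish to encode are not. The next lemma forces certain pieces of a refinement to choose a direction.

A *splitting instance* consists of:

- disjoint finite sets $L$ and $R$, with $|L|\ge2$, and a distinguished row $*\in L$;
- a strictly positive rational matrix $T$ of rank one on $L\times R$;
- nonnegative rational matrices $(C_i)_{i\in I}$ of rank one on $L\times R$, called *caps*, each supported either within row $*$ or outside it, whose sum $C$ satisfies $C\ge2T$.

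A *splitting* is a partition $I=I_+\cup I_-$, together with matrices $0\le N_i\le C_i$ of rank at most one, such that

$$\sum_{i\in I_+}N_i=\sum_{i\in I_-}N_i=T .$$

It is *balanced* if also $\sum_{i\in I_+}C_i=C/2$.

**Lemma 9.** *From a splitting instance one can construct in polynomial time a block system with $W=6\|C\|$ such that every balanced splitting yields a refinement, and every refinement yields a splitting.*

*Proof.* Let $\Lambda=L\cup R$, and extend all matrices by zero to $\Lambda\times\Lambda$. For a nonnegative matrix $F$ of rank one on $L\times R$, with row sums $r$ and column sums $s$, define the blocks

$$F^L=\frac{rr^\top}{\|F\|},\qquad F^R=\frac{ss^\top}{\|F\|},\qquad \widehat F=\frac{(r+s)(r+s)^\top}{\|F\|}=F^L+F+F^\top+F^R .$$

The first family consists of $\widehat T$, all $C_i^L$ and $C_i^R$, and two *fillers* for each $(l,j)\in L\times R$. The fillers are $(e_l+e_j)(e_l+e_j)^\top$ multiplied by $C(l,j)/2$ and by $C(l,j)/2-T(l,j)$. The second is omitted when it vanishes.

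The second family consists of $T^L$, $T^R$, all $\widehat C_i$, and a diagonal block $\sigma_\ell e_\ell e_\ell^\top$ for each landmark $\ell$. Here $\sigma_\ell$ is the sum of $C-T$ over row or column $\ell$.

Both families have sum

$$T^L+T^R+\sum_i\widehat C_i+\operatorname{diag}(\sigma),$$

which has total mass $6\|C\|$. The first network is connected through $\widehat T$. The second is connected through $T^L$, $T^R$ and any $\widehat C_i$.

*From a balanced splitting to a refinement.* Assign the following pieces, and let all others be zero.

- The block $\widehat T$ shares $T^L$ with $T^L$, and $T^R$ with $T^R$. With $\widehat C_i$ it shares $N_i$ if $i\in I_+$, and $N_i^\top$ if $i\in I_-$.
- The blocks $C_i^L$ and $C_i^R$ are assigned entirely to $\widehat C_i$.
- The first filler for $(l,j)$ shares with $\widehat C_i$ the single entry $C_i(l,j)$, placed at $(j,l)$ if $i\in I_+$ and at $(l,j)$ if $i\in I_-$.
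- The second filler shares with $\widehat C_i$ the single entry $(C_i-N_i)(l,j)$, placed at $(l,j)$ if $i\in I_+$ and at $(j,l)$ if $i\in I_-$.
- Each diagonal entry of a filler is assigned to the corresponding diagonal block.

Every piece has rank at most one. The splitting equations and the balance condition give the required sums.

*From a refinement to a splitting.* Let $M$ be the piece shared by $\widehat T$ and $T^L$. For $l\in L\setminus\{*\}$, the only block of the first family that is nonzero at $(*,l)$ or $(l,*)$ is $\widehat T$. Thus $M=T^L$ at these positions. For $l,l'\in L\setminus\{*\}$ it follows that

$$M(l,l')\,M(*,*)=M(l,*)\,M(*,l')=T^L(l,l')\,T^L(*,*)>0 .$$

Since $M\le T^L$, this forces $M=T^L$. Every other piece of $\widehat T$ therefore vanishes on $L\times L$.

Write the piece shared by $\widehat T$ and $\widehat C_i$ as $fg^\top$. Then $f$ or $g$ vanishes on $L$. If $g$ does, put $i\in I_+$ and let $N_i$ be the $L\times R$ part of the piece. Otherwise put $i\in I_-$ and let $N_i$ be the transpose of its $R\times L$ part. In either case the opposite part is zero. The $\widehat C_i$ are the only blocks of the second family that meet $L\times R$ or $R\times L$, so both sums of the $N_i$ equal $T$. ∎

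### 7.2 Results for Exact Computation

An *arithmetic system* has variables in $[0,1]$, rational linear equations, and equations $\xi''=\xi\xi'$. Deciding solvability is $\exists\mathbb R$-hard: substitute $x=(1+3\xi)/2$ in the real equations above, and introduce a variable for each product.

**Lemma 10.** *From an arithmetic system one can construct in polynomial time a block system that has a refinement if and only if the arithmetic system is solvable. The field generated by the entries of any refinement contains the coordinates of a solution.*

*Proof.* We first pass to unknown points $z_p\in[-1,1]^2$ subject to three kinds of constraint:

- a *pin* sets one coordinate of one point to $-1$;
- an *average* requires $\sum_pa_pz_p=0$ for a given rational probability vector $a$;
- an *opposition* requires the origin to lie on the segment between two given points.

Pin a point to $o=(-1,-1)$. An average can give any point a mirror image, so we can impose any rational linear relation among the points.

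For each variable $\xi$, take a point opposed to $o$. Such a point has exactly the form $(\xi,\xi)$ with $\xi\in[0,1]$. Linear equations among the variables become linear relations among these points and $o$. We may assume that one variable equals $1$.

Next take points $h_\xi$ and $h'_\xi$, pinned in the second and first coordinates respectively, with $h_\xi+h'_\xi=(\xi,\xi)+o$. Then $h_\xi=(\xi,-1)$ and $h'_\xi=(-1,\xi)$. For any two variables we can now create the point $(\xi,\xi')=h_\xi+h'_{\xi'}-o$. The equation $\xi''=\xi\xi'$ holds exactly when $(\xi'',\xi')$ is opposed to the mirror image of $(\xi,1)$.

Finally, give each point $p$ created so far a companion $p'$, with the average $\frac13z_p+\frac23z_{p'}=0$. This does not affect solvability.

We now define a splitting instance. Let $L=\{*,0,1,2\}$, let $R$ be the set of averages and oppositions, and let $T\equiv1$. For each point $p$, define $u_p$ on $L$ by $u_p(*)=0$, $u_p(0)=1$ and, for $l=1,2$,

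$$u_p(l)=\begin{cases}0&\text{if coordinate $l$ of $z_p$ is pinned,}\\2&\text{otherwise.}\end{cases}$$

If $j$ is an average, let $v_p(j)$ be the coefficient of $z_p$ in it. If $j$ is an opposition, let $v_p(j)$ be the indicator that $p$ takes part in it. The caps are two copies of each $u_pv_p^\top$ and two copies of row $*$ of $T$.

Given a solution, put $f_p=(0,1,1+z_p^1,1+z_p^2)$. Let $g_p(j)=v_p(j)$ for averages. For oppositions, let $g_p(j)$ be the weight of $z_p$ in a convex combination of the two points that equals the origin. Then $N_p=f_pg_p^\top\le u_pv_p^\top$, and $\sum_pN_p=T$ outside row $*$. Placing one copy of each cap on each side gives a balanced splitting.

In particular, solvability implies $C\ge2T$. If that inequality fails, we output the block system of Section 5. Otherwise we output the system given by Lemma 9.

Conversely, consider a splitting. If $j$ is an average, then $C(0,j)=2T(0,j)$, so every $N_i$ equals its cap at $(0,j)$. In the column that joins $p$ to $p'$, the nonzero values are $\frac13,\frac13,\frac23,\frac23$, and each side sums to $1$. Hence $I_+$ contains exactly one cap for every point.

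Write the corresponding matrix as $f_pg_p^\top$ with $f_p(0)=1$. Then $g_p=v_p$ on the averages, and consequently $0\le f_p\le u_p$. The points $z_p=(f_p(1)-1,f_p(2)-1)$ therefore lie in $[-1,1]^2$ and satisfy the pins. Column $j$ of the splitting equation reads

$$\sum_pg_p(j)=1,\qquad\sum_pg_p(j)\,z_p=0 .$$

Since $g_p\le v_p$, this gives the average or opposition $j$. Each $f_p(l)$ is a ratio of two entries of the refinement, which proves the last assertion. ∎

*Proof of Theorem 1.* Hardness, and the stated properties of the instances, follow from Lemma 10 and Proposition 8 with $\gamma=1/2$.

For membership, first let $k=1$. Take as unknowns a stochastic matrix $K$ on $U\times V$ and a probability vector $\mu$ with $\mu K=\mu$ and $\langle\mu,c\rangle\le\theta$. Write $\mu_u=\mu(u,\cdot)$, and let $K_{uu'}$ be the $V\times V$ submatrix for steps from $u$ to $u'$. The first coordinate follows $u_0,\dots,u_t$ with probability $\mu_{u_0}K_{u_0u_1}\cdots K_{u_{t-1}u_t}\mathbf 1$.

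This coordinate is Markov with kernel $P$ if and only if there are $V\times V$ matrices $E_u$ and $F_{uu'}$, and row vectors $b_u$, with

$$\mu_u=b_uE_u,\qquad E_uK_{uu'}=F_{uu'}E_{u'},\qquad E_uK_{uu'}\mathbf 1=P(u'\mid u)\,E_u\mathbf 1 .$$

Indeed, the first two equations place every vector $\mu_{u_0}K_{u_0u_1}\cdots K_{u_{t-1}u}$ in the row space of $E_u$, and the third then gives the correct next step. Conversely, one may take the rows of $E_u$ to span these vectors. Adding the analogous equations for the second coordinate gives a quadratic system of polynomial size.

For fixed $k>1$, apply this to the chains of $k$ consecutive vertices. Their first order Markov couplings are exactly the couplings of order $k$ of the original walks. ∎

*Proof of Corollary 2.* After a rational affine change of variable, $\alpha$ is the only root in $[0,1]$ of some rational polynomial. With one variable for each power, this is an arithmetic system with a unique solution. Apply Lemma 10 and take $\gamma=1/2$. By (2), a Markov coupling of cost zero gives a refinement whose entries are rational multiples of its finite-dimensional probabilities. ∎

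### 7.3 Results for Approximation

**Lemma 11.** *There is $\beta>0$ for which it is NP-hard to distinguish block systems that have a refinement from those in which every rank-one family has defect at least $\beta W$.*

*Proof.* Take a 3-uniform hypergraph with $q$ edges and no isolated vertices. Enlarge each edge by a new private vertex. Let $L=\{*,0\}$, let $R$ be the set of edges, and let $T\equiv2$. For each vertex $i$, let $C_i(0,j)=\mathbb I(i\in j)$, with row $*$ equal to zero. Add two caps equal to row $*$ of $T$. Then $C=2T$, and Lemma 9 gives a block system with $W=48q$. Every entry of $T^L$ on $L\times L$ equals $q$, and $\|T^R\|=4q$.

A colouring with no monochromatic triple extends to the private vertices so that every enlarged edge has two vertices of each colour. With $N_i=C_i$, and one extra cap on each side, this is a balanced splitting. A refinement therefore exists.

Now take a rank-one family with defect $\Delta\le q$. Let $M$ be its piece for $(\widehat T,T^L)$, and let $M_i$ be its piece for $(\widehat T,\widehat C_i)$. In the first family only $\widehat T$ is nonzero at $(*,0)$ and $(0,*)$, so $M$ is at least $q-\Delta$ at both positions. Also $M(*,*)\le q+\Delta$. Hence

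$$M(0,0)\ge\frac{(q-\Delta)^2}{q+\Delta}\ge q-3\Delta,\qquad\text{and so}\qquad\sum_iM_i(0,0)\le4\Delta .$$

For a vertex $i$, let $p_i$, $p_i'$ and $r_i$ be the masses of $M_i$ on $\{0\}\times R$, $R\times\{0\}$ and $R\times R$. The rank condition gives $p_ip_i'=M_i(0,0)\,r_i$. Moreover $\sum_ir_i\le4q+\Delta\le5q$. By Cauchy–Schwarz,

$$\sum_i\min(p_i,p_i')\le\sqrt{20q\Delta}.$$

Colour $i$ positive if $p_i\ge p_i'$, and negative otherwise. Suppose that the three original vertices of edge $j$ are positive. We have $\widehat T(j,0)=2$. Apart from the blocks of these three vertices, the second family has total mass $1$ at $(j,0)$. So their three entries $M_i(j,0)$, together with the contribution of position $(j,0)$ to the defect, sum to at least $1$. The same holds at $(0,j)$ if the three vertices are negative.

The number of monochromatic triples is thus at most $\Delta+\sqrt{20q\Delta}\le6\sqrt{q\Delta}$. For a negative instance of set splitting, this gives $\Delta\ge\kappa^2q/36$. Take $\beta=\kappa^2/1728$. ∎

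*Proof of Theorem 3(3).* Apply Proposition 8 to the systems of Lemma 11, with $\gamma=1/(b^2k)$ for a large integer constant $b$. A positive instance has $m_1=0$.

For a negative instance, let $Z$ be a Markov coupling of order $k$ and cost $\eta$. Define $M_{xy}(\ell,\ell')$ as $2W$ times the probability that the following three events all occur:

- $Z_0=\dots=Z_{k-1}=(x,y)$;
- the last landmark visited by each walk before time $0$ is $\ell$;
- the next landmark visited by each walk after time $k-1$ is $\ell'$.

These matrices have rank at most one. By (1) and the reversibility of each walk, $\sum_yM_{xy}\le A_x$ and $\sum_xM_{xy}\le B_y$.

Put $n=b^3k$ and consider four bad events.

1. Either walk moves between times $-k$ and $k$. This has probability at most $4/b^2$.
2. The walk $X$ does not move in the $n$ steps before time $0$, or does not move in the $n$ steps after it. This has probability at most $2e^{-b}$.
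3. One of the walks makes two moves at most $k$ steps apart within $[-2n,2n]$. This has probability at most $8/b$.
4. The attributes differ at $k$ or more times in $[-2n,2n]$. By Markov's inequality, this has probability at most $5b^3\eta$.

Suppose that none of these occurs and that $X_0$ is a block vertex. Then $Z$ is constant on $[-k,k]$, and $Y_0$ is a block vertex too. Let $t\le n$ be the first positive time at which either walk reaches a landmark. That walk stays there throughout $[t,t+k-1]$, and the attributes agree at some time in this interval. By that time the other walk has moved at most once since time $0$. The two walks therefore have the same next landmark. The same argument applies to the past.

It follows that

$$\beta W\le\Delta\le4W\big(4/b^2+2e^{-b}+8/b+5b^3\eta\big).$$

Choosing $b$ large in terms of $\beta$ bounds $\eta$ below by a positive constant independent of $k$. ∎

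For directed networks, a deterministic clock lets us nest the construction inside itself and amplify the gap. Symmetry of the blocks is not needed in the next lemma.

**Lemma 12.** *Fix $\beta,\varepsilon>0$ and $k$. There is a polynomial-time map $\Gamma$ from families of nonnegative rational rank-one matrices on $\Lambda\times\Lambda$ to directed networks with attributes, with the following properties. If $A$ and $B$ have the same sum, then the pair $\Gamma(A),\Gamma(B)$ has $\mathcal S=0$. If they have a refinement, then $m_1=0$. If every rank-one family has defect at least $\beta W$, then $m_k\ge1-\varepsilon$.*

*Proof.* Call a Markov chain of fixed finite length a *round* if its states record their position. Running independent rounds in succession gives the walk on a strongly connected directed network.

A round of level $0$ is a deterministic sequence of $k$ states. A round of level $r+1$ draws $(\ell,x,\ell')$ with probability $A_x(\ell,\ell')/W$, and then consists of:

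- $b_r$ independent rounds of level $r$, with every state tagged by $\ell$;
- $k$ states that record $x$;
- $b_r$ independent rounds of level $r$, with every state tagged by $\ell'$.

This is a Markov chain because $A_x$ has rank one. The attribute of a state is its position together with its list of landmark tags. The network $\Gamma(A)$ is given by the rounds of a final level. That level and the integers $b_r$ will depend only on $\beta$ and $\varepsilon$, so $\Gamma(A)$ has polynomial size.

To couple two rounds with equal attributes, draw $(\ell,x,y,\ell')$ with probability $M_{xy}(\ell,\ell')/W$, and couple the inner rounds recursively and independently. The entrywise choice $M_{xy}=A_xB_y/D$ shows that $\mathcal S=0$. If $(M_{xy})$ is a refinement, the coupling is Markov of order one.

Now suppose that all defects are at least $\beta W$. Call a law on pairs of possible rounds *admissible* if its past and future are conditionally independent given any $k$ consecutive pairs of states. Its *agreement* is the expected fraction of positions at which the attributes are equal. Set $a_0=1$ and

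$$a_{r+1}=(1-\beta/8)\,a_r+\beta\varepsilon/16 .$$

We claim that there are $\theta_r>0$, depending only on $\beta$ and $\varepsilon$, for which the following holds. Every admissible law of level $r$ whose two marginals are within $\theta_r$ in $\ell_1$ of the correct laws has agreement at most $a_r$.

This is trivial for $r=0$, with $\theta_0=1$. Let $\nu$ be an admissible law of level $r+1$ with marginal errors at most $\theta\le\beta/4$. Let $E$ and $E'$ be the events that the first tags agree and that the second tags agree.

The matrices

$$M_{xy}(\ell,\ell')=W\,\nu\big(\text{both first tags are }\ell,\ \text{the blocks are }(x,y),\ \text{both second tags are }\ell'\big)$$

have rank at most one, by admissibility. Their defect is at most $2W(1-\nu(E\cap E')+\theta)$. Hence $\nu(E\cap E')\le1-\beta/4$, and

$$\tfrac12\big(\nu(E)+\nu(E')\big)\le1-\beta/8.\tag{3}$$

Let $E_\ell$ be the event that both first tags equal $\ell$. When it has positive probability, let $\nu_{i,\ell}$ be the conditional law given $E_\ell$ of the $i$th pair of inner rounds in the first half. This law is admissible, since every state of that segment displays its tag. We must show that its marginals are usually close to correct.

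Let $\pi$ be the correct law of the first tag $\ell$ and the following inner rounds $\omega_1,\dots,\omega_{b_r}$ of the first walk. Under $\pi$, the $\omega_i$ are independent given $\ell$, with a common law $\pi_r$. Let $\lambda$ be the measure induced on these variables by the restriction of $\nu$ to $E$, and define

$$\Phi(\lambda)=\frac1{b_r}\sum_i\sum_\ell\big\|\lambda(\ell,\ \omega_i\in\cdot\,)-\lambda(\ell)\,\pi_r\big\|_1 .$$

This is the error in the first marginal of $\nu_{i,\ell}$, summed with weights $\nu(E_\ell)/b_r$.

Write $\min(\lambda,\pi)=f\pi$ with $0\le f\le1$. Then $\|\lambda-f\pi\|_1\le\theta$. The functions $\mathbb E_\pi[f\mid\ell,\omega_i]-\mathbb E_\pi[f\mid\ell]$ are projections of $f$ onto mutually orthogonal subspaces of $L^2(\pi)$. Their squared norms therefore sum to at most $1$, and so $\Phi(f\pi)\le b_r^{-1/2}$. Since $\Phi$ is 2-Lipschitz,

$$\Phi(\lambda)\le b_r^{-1/2}+2\theta .$$

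The same bound holds for the second walk. By Markov's inequality, the pairs $(i,\ell)$ for which either marginal error exceeds $\theta_r$ have total weight at most $2(b_r^{-1/2}+2\theta)/\theta_r$. All other pairs have agreement at most $a_r$ by induction.

The second half is treated in the same way. The $k$ middle positions form a fraction at most $1/(2b_r)$ of the round. By (3), the agreement of $\nu$ is at most

$$(1-\beta/8)\,a_r+\frac{2(b_r^{-1/2}+2\theta)}{\theta_r}+\frac1{2b_r}.$$

Taking $b_r$ large and $\theta_{r+1}=\theta$ small proves the claim.

Since $a_r\to\varepsilon/2$, we may stop at a level with $a_r\le\varepsilon$. In a Markov coupling of order $k$, the difference of the two positions modulo the length of a round is shift-invariant. When it is nonzero, the attributes never agree. Given that it is zero, a pair of rounds has an admissible law with exactly the correct marginals. The cost is therefore at least $1-\varepsilon$. ∎

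*Proof of Theorem 3(1).* Combine Lemmas 11 and 12. ∎

*Proof of Theorem 3(2).* Start with the networks of part (1). Assign distinct odd primes $p_a>1/\varepsilon$ to the attributes, with maximum $p$ of polynomial size. For each $a$, fix a $\pm1$ sequence of period $p_a$ and mean $1/p_a$. By the Chinese remainder theorem, the product of the sequences for $a\ne a'$ has mean $1/(p_ap_{a'})$ under every relative shift. On any interval of length $n$, the two sequences thus differ in at least $(1-\varepsilon)n/2-p^2/2$ places.

Replace every vertex by a directed path of $J=\lceil p^2/\varepsilon\rceil$ vertices, whose binary attributes are the first $J$ terms of its sequence. This preserves both $\mathcal S=0$ and $m_1=0$.

For a negative instance, take a Markov coupling of order $k$ of the new networks. Condition on the positions of both walks along their paths at time $0$, and sample the underlying original vertices every $J$ steps. The difference of the positions modulo $J$ is invariant, and given this difference either position determines the other. The sampled process is therefore a joining of the original walks.

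It is also Markov of order $k$, because $k$ consecutive samples determine all $(k-1)J+1\ge k$ states from the first sample to the last. By part (1), the underlying attributes differ at any given time with probability at least $1-\varepsilon$.

Cut the time axis whenever either walk starts a new path. There are at most two intervals per $J$ steps, so the binary cost is at least

$$(1-\varepsilon)^2/2-p^2/J\ge1/2-2\varepsilon .$$

Replace $\varepsilon$ by $\varepsilon/2$. ∎

*Proof of Corollary 4.* Let $A$ and $B$ be the families of Section 5. The rank-one families of defect at most $2W$ form a compact set, and none has defect zero. All defects are therefore at least $\beta W$ for some $\beta>0$.

Let $H$ be the family of single-entry matrices $D(\ell,\ell')e_\ell e_{\ell'}^\top$. Splitting each block into its entries gives refinements for $(A,H)$ and for $(H,B)$. Take $G_1=\Gamma(A)$, $G_2=\Gamma(B)$ and $G_3=\Gamma(H)$ in Lemma 12. ∎

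### 7.4 Result for Undirected Networks with a Common Vertex Set

*Proof of Theorem 5.* Take the two bipartite networks of a block system, without loops, and fix a landmark $*$. In both, join a new vertex $\omega$ to $*$ by an edge of weight $W$. In the first, attach the elements of $\mathcal Y$ to $\omega$ as leaves, with total weight $W$. In the second, do the same with $\mathcal X$.

Both networks now have vertex set $\Lambda\cup\mathcal X\cup\mathcal Y\cup\{\omega\}$ and total degree $6W$. Their stationary distributions agree on $\Omega=\Lambda\cup\{\omega\}$, which has mass $2/3$. In each network the new leaves have mass $1/6$.

For any joining, put $e=\mathbb P(X_0\in\Omega,\ Y_0\ne X_0)$. Both networks are bipartite. Let $\varphi$ be the probability of the invariant event that exactly one walk is on the side containing $\Lambda$.

Outside this event, the walks can coincide only in $\Omega$. On it, they can coincide only outside $\Omega$, and one of them must then be at a new leaf. Thus $e\ge2\varphi/3$, while $\mathbb P(X_0=Y_0\notin\Omega)\le\varphi/3\le e/2$. Consequently

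$$\mathbb P(X_0\ne Y_0)\ge1-(2/3-e)-e/2=1/3+e/2.\tag{4}$$

Extend the coupling in the proof of Proposition 8 as follows. From $(*,*)$, the walks step to $\omega$ together with their common probability of doing so, and otherwise proceed as before. From $(\omega,\omega)$, they return to $*$ together with probability $1/2$. Otherwise they visit independently chosen leaves and come back. This joining has cost $1/3$, so $\mathcal S=1/3$. If there is a refinement, the joining can be taken Markov, and $m_1=1/3$.

Conversely, for a first order Markov coupling put

$$M_{xy}(\ell,\ell')=6W\,\mathbb P\big(Z_0=(\ell,\ell),\ Z_1=(x,y),\ Z_2=(\ell',\ell')\big).$$

This is a rank-one family with $\sum_yM_{xy}\le A_x$ and $\sum_xM_{xy}\le B_y$. A visit of $X$ to $\mathcal X$ at time $1$ is counted unless $Y_0\ne X_0$, $Y_2\ne X_2$ or $Y_1=\omega$. Each of these exceptions has probability at most $e$; for the last, we use that $\omega$ has the same mass in both networks. The defect is therefore at most $36eW$.

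By (4), cost $1/3$ forces $e=0$ and hence a refinement. If all defects are at least $\beta W$, then $m_1\ge1/3+\beta/72$. Lemmas 10 and 11 give the two hardness statements, and Theorem 1 gives membership in $\exists\mathbb R$. ∎

### 7.5 Result for Larger Families of Couplings

*Proof of Theorem 6.* We use the standard encoding of a path as an augmenting path for a matching. Take a CNF formula with $n$ variables and clauses numbered $1,\dots,q$.

A round of either walk selects uniformly one of $q2^n+1$ tokens. The ordinary tokens are the pairs $(j,s)$ with $1\le j\le q$ and $s\in\{0,1\}^n$. The remaining token has index $j=0$ in $G_1$ and index $j=q+1$ in $G_2$.

The round has $n$ steps. Its state at step $i$ records $i$, the index $j$, the bit $s_i$ (a wildcard for the special token), and a fresh fair coin. In $G_1$ it also records whether $s_1,\dots,s_i$ already satisfy clause $j$. These rounds define directed networks of polynomial size.

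Give cost zero to a pair of states, with indices $j$ in $G_1$ and $j'$ in $G_2$, exactly when all of the following hold:

- their positions agree;
- their bits agree, or one is a wildcard;
- $j'\in\{j,j+1\}$;
- if $i=n$, $j\ge1$ and $j'=j+1$, then clause $j$ is satisfied.

All other pairs have cost one.

Suppose that $\mathcal S=0$. The rounds of an optimal joining are synchronized, and their tokens are uniformly distributed. By Birkhoff's theorem there is a perfect matching of tokens using only pairs of cost zero. The special token of $G_1$ is matched to some $(1,s)$. The token $(1,s)$ of $G_1$ cannot then be matched to its own copy, so it is matched to the next index, and $s$ satisfies clause $1$. Continuing in this way shows that $s$ satisfies every clause.

Conversely, let $s^*$ satisfy the formula. Match the special token of $G_1$ to $(1,s^*)$. Match $(j,s^*)$ to $(j+1,s^*)$ for $j<q$, and match $(q,s^*)$ to the special token of $G_2$. Match every other token to its own copy. Each matched pair determines a string $s$.

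At step $i$, draw the coin of $G_1$ independently of everything else. Let the coin of $G_2$ be its sum modulo two with the indicator of $(s_1,\dots,s_i)=(s^*_1,\dots,s^*_i)$. Each walk still sees independent fair coins, so independent rounds of this kind give a joining of cost zero.

This joining is Markov of order one. The current pair of states reveals both indices and the indicator. If the indices differ, then $s=s^*$. If they agree, then $s$ is uniform on $\{0,1\}^n\setminus\{s^*\}$, and the law of its remaining bits depends on the past only through the position and the indicator. Hence $m_1=0$. ∎
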